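\documentclass[oneside,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title[Tangent cone to infinite systems]{On tangent cone to infinite systems of inequalities and equations: a constant rank theorem without closed range}
\author{Claude}
\date{Autonomous unpublished manuscript}

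\begin{abstract}
We extend the constant rank theorem of Janin to systems of arbitrarily many inequalities and equations given by $C^1$ functions on a reflexive Banach space. If the finite subsystems have constant rank in a uniform way, then the tangent cone equals the linearized cone (Abadie condition), with an estimate whose constants are absolute. No closed range, Schauder basis, error bound or weak continuity of the constraints is assumed. The theorem fails in every nonreflexive Banach space.
\end{abstract}
\maketitle

\section*{Introduction}

First order optimality conditions rest on the possibility of replacing constraints by their linearizations. Let $E$ be a real Banach space, let $U\subset E$ be open and let
\begin{equation}\label{set:F}
\F:=\{x\in U \mid h_i(x)=0,\ i\in I_0,\quad h_i(x)\le 0,\ i\in I\},
\end{equation}
where each $h_i:U\to\R$ is of class $C^1$. The disjoint index sets $I_0$, $I$ are arbitrary. They carry no topology and may be uncountable. The Abadie condition \cite{Abadie} holds at $x_0\in\F$ when the tangent cone to $\F$ at $x_0$ is the same as the tangent cone at $0$ to the linearized set
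\begin{equation}\label{set:L}
L:=\{d\in E \mid Dh_i(x_0)d=0,\ i\in I_0,\quad h_i(x_0)+Dh_i(x_0)d\le 0,\ i\in I\}.
\end{equation}

For finitely many constraints on $\R^n$, Janin \cite{Janin} proved the Abadie condition assuming that every subfamily of active gradients has constant rank near $x_0$ (CRCQ). Minchenko and Stakhovski \cite{MS} showed that the subfamilies containing all the equations suffice (RCRCQ). Bednarczuk, Le\'sniewski and Rutkowski \cite{BLR1} carried this over to finitely many constraints on a Banach space.

For infinite systems the standard assumption is Robinson's condition \cite{Robinson}, or a condition of Mangasarian--Fromovitz type \cite{MN}. Blot \cite{Blot} applied the rank theorem to an operator equation whose derivative has complemented kernel and closed complemented range. In \cite{BLR2} the Abadie condition was studied for countable systems under a strengthening of RCRCQ, which asks for closed ranges and for special Schauder bases made of gradients. The approaches of \cite{Blot} and \cite{MN} were combined in \cite{BLR3}. In \cite{BKMW} a condition on reduced minimum moduli of derivatives was interpreted as a constant rank condition. Finite-dimensional conic constraints were treated in \cite{AHMR,AHMRS}.

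All these constant rank conditions involve derivatives with closed range. For infinite systems this may fail even when the constraints are affine, although in the finite case affine constraints are the first example of constant rank.

Our purpose is to remove this restriction. We do not assemble the $h_i$ into a mapping with values in a Banach space, and we make assumptions on finite subfamilies only. For a finite family, constant rank means that the common kernel of the gradients depends continuously on the point. When all constraints are active, our uniform constant rank condition (UCRC, Definition \ref{def:ucrc}) asks that this continuity at $x_0$ be uniform over the finite subfamilies. For finite systems UCRC is exactly CRCQ. It holds for all affine systems, and for analytic Chebyshev families with arbitrary upper and lower bounds.

The main result is Theorem \ref{theorem:main}. If $E$ is reflexive and UCRC holds, then
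\[
\dist(x,\F)=\dist(x-x_0,L)+o(\|x-x_0\|)\qquad\text{as } x\to x_0,
\]
and in particular the Abadie condition holds. The same is true in dual spaces such as $L_\infty$ when the gradients lie in the predual. The validity of the theorem for all systems characterizes reflexive spaces (Theorem \ref{theorem:reflexive}), and without uniformity it is false already in the plane (Example \ref{example:plane}).

There are two difficulties. First, the Hoffman constants of the finite subsystems are in general unbounded, so we need estimates for finite systems which do not involve them. These are Propositions \ref{proposition:cones} and \ref{proposition:mean_value}. Second, we must pass to the limit over finite subsystems whose solution sets need not be weakly closed. This is done in Proposition \ref{proposition:compactness}. One cannot instead integrate a continuous field of tangent directions, as Example \ref{example:yorke} shows.

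Section \ref{section:preliminary} collects known facts, and Section \ref{section:ucrc} introduces UCRC. Section \ref{section:finite} contains the estimates for finite systems and Section \ref{section:limit} the passage to the limit. The main theorem and its relaxed version are proved in Section \ref{section:main}. Section \ref{section:sharp} shows that the assumptions cannot be dropped, and Section \ref{section:multipliers} concerns Lagrange multipliers.

\section{Preliminary facts}\label{section:preliminary}

Let $X$ be a real Banach space. Open and closed balls are denoted by $B(x,r)$ and $\bar B(x,r)$. The \emph{gap} from a closed cone $A\subset X$ to a closed cone $A'\subset X$ is
\[
\delta(A,A'):=\sup\{\dist(a,A')\mid a\in A,\ \|a\|\le1\}.
\]
By the triangle inequality,
\begin{equation}\label{eq:triangle}
\dist(v,A)\le a\quad\Longrightarrow\quad \dist(v,A')\le a+\delta(A,A')(\|v\|+a).
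\end{equation}
The distance to a convex cone is a sublinear function.

\begin{fact}[{\cite[Chapter IV, Corollary 2.6 and Theorem 2.9]{Kato}}]\label{fact:kato}
If $N,N'$ are closed subspaces of finite codimension with $\delta(N,N')<1$ and $\delta(N',N)<1$, then their codimensions are equal.
\end{fact}

\begin{fact}[Ekeland \cite{Ekeland}]\label{fact:ekeland}
Let $Z\subset X$ be closed, let $\varphi:Z\to[0,\infty)$ be continuous, and let $y_0\in Z$, $\gamma>0$. There is $y\in Z$ such that $\varphi(y)\le\varphi(y_0)$ and $\varphi(u)\ge\varphi(y)-\gamma\|u-y\|$ for all $u\in Z$.
\end{fact}

Let $f_1,\dots,f_n$ be $C^1$ functions on an open set $V\subset X$. For $J\subset\{1,\dots,n\}$, $\sigma\in\{-1,0,1\}^n$ and $x\in V$ we put
\begin{align*}
N_J(x)&:=\{v\in X\mid Df_i(x)v=0,\ i\in J\},\\
\Gamma_J(x)&:=\{v\in X\mid Df_i(x)v\le0,\ i\in J\},\\
C_\sigma(x)&:=\{v\in X\mid \sign Df_i(x)v\in\{0,\sigma_i\},\ i=1,\dots,n\}.
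\end{align*}
Each $C_\sigma(x)$ is a cone of the form $\Gamma_J(x)$ for the family $\pm f_1,\dots,\pm f_n$.

In the next two statements we assume that, for every $J$, the rank of $\{Df_i(x),\ i\in J\}$ does not depend on $x\in V$. The first is a special case of the main theorem of \cite{BLR1}.

\begin{theorem}[\cite{Janin,MS,BLR1}]\label{theorem:finite}
Let $y\in V$ and $v\in\Gamma_J(y)$. There is a curve $u(t)=y+tv+o(t)$ such that $f_i(u(t))\le f_i(y)$ for $i\in J$ and all small $t\ge0$. If $v\in N_J(y)$, the curve can be chosen with $f_i(u(t))=f_i(y)$, $i\in J$.
\end{theorem}

\begin{fact}[cf.\ Hoffman \cite{Hoffman}]\label{fact:hoffman}
For every compact $Q\subset V$ there is $M$ such that, for all $y\in Q$, $v\in X$ and all $J$,
\[
\dist(v,\Gamma_J(y))\le M\max\{0,\ Df_i(y)v,\ i\in J\}.
\]
\end{fact}

\begin{proof}
By separation and the Farkas lemma, the distance equals $\ell(v)$ for some $\ell=\sum_{i\in J}\lambda_iDf_i(y)$ with $\lambda_i\ge0$ and $\|\ell\|\le1$. By Carath\'eodory's theorem we may assume that the gradients with $\lambda_i>0$ are linearly independent. They are then independent at every point of $Q$. By compactness, $\sum\lambda_i$ is bounded by a constant depending only on $Q$ and the family.
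\end{proof}

\section{Uniform constant rank condition (UCRC)}\label{section:ucrc}

In this section we introduce our assumption and give classes of systems which satisfy it.

\begin{definition}\label{def:ucrc}
Let $x_0\in\F$, $\eps>0$ and $B(x_0,\rho)\subset U$. The system \eqref{set:F} satisfies $\mathrm{UCRC}(\eps,\rho)$ at $x_0$ if, for every finite $J\subset I_0\cup I$, all $x,y\in B(x_0,\rho)$ and every $d\in E$ with
\[
\|d\|\le\rho,\qquad |Dh_i(x)d|\le|h_i(x_0)|,\quad i\in J,
\]
there is $d'\in E$ with
\[
\|d'-d\|\le\eps\|d\|,\qquad |Dh_i(y)d'-Dh_i(x)d|\le\eps|h_i(x_0)|,\quad i\in J.
\]
The \emph{uniform constant rank condition} (UCRC) holds at $x_0$ if for every $\eps>0$ there is $\rho>0$ such that $\mathrm{UCRC}(\eps,\rho)$ holds.
\end{definition}

If all constraints in $J$ are active, that is, $h_i(x_0)=0$, the requirement is just that each $d\in\bigcap_{i\in J}\ker Dh_i(x)$ lie within $\eps\|d\|$ of a point of $\bigcap_{i\in J}\ker Dh_i(y)$. Inactive constraints cannot be ignored, because infinitely many of them together may cut off a tangent direction. They enter with the tolerance $|h_i(x_0)|$. The condition is unchanged when each $h_i$ is multiplied by its own nonzero constant.

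\begin{proposition}\label{proposition:finite_case}
Let $I_0\cup I$ be finite. Then UCRC holds at $x_0$ if and only if every subfamily of the gradients of the constraints active at $x_0$ has constant rank near $x_0$.
\end{proposition}

\begin{proof}
UCRC implies constant rank by Fact \ref{fact:kato}. Conversely, given $J$, choose among its active indices a maximal set $K$ whose gradients are independent at $x_0$, and let $h_K:=(h_i)_{i\in K}$. For $y$ near $x_0$ the operator $Dh_K(y)$ has a right inverse $R(y)$ of bounded norm, and its kernel is annihilated by $Dh_i(y)$ for all active $i\in J$. The vector
\[
d':=d-R(y)\big(Dh_K(y)-Dh_K(x)\big)d
\]
lies in this kernel, and $\|d'-d\|\le\eps\|d\|$ when $\rho$ is small. The finitely many inequalities for inactive indices hold for small $\rho$, since their left-hand sides are $O(\rho)$.
\end{proof}

The following condition implies UCRC, whatever the values $h_i(x_0)$ are: for every $\eps>0$, all $x,y$ sufficiently close to $x_0$ and every $d\in E$ there is $d'\in E$ with
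\begin{equation}\label{eq:relative}
\|d'-d\|\le\eps\|d\|,\qquad |Dh_i(y)d'-Dh_i(x)d|\le\eps|Dh_i(x)d|,\quad i\in I_0\cup I.
\end{equation}

\begin{example}\label{example:affine}
Every affine system satisfies \eqref{eq:relative} with $d'=d$. Moreover, \eqref{eq:relative} passes from $(h_i)$ to $(h_i\circ G)$ when $G$ is a $C^1$ mapping between Banach spaces with surjective derivative at the reference point. Indeed, apply \eqref{eq:relative} to $e:=DG(x)d$ to obtain $e'$, and solve $DG(y)(d'-d)=e'-DG(y)d$. This can be done with a uniform bound, by the open mapping theorem.
\end{example}

The next class consists of the constraints of nonlinear approximation with restricted range. The bounds may be irregular and may touch.

\begin{proposition}\label{proposition:chebyshev}
Let $g(t,x)$ be real analytic near $[0,1]\times\{x_0\}\subset\R\times\R^n$. Assume that for every $d\ne0$ the function $t\mapsto D_xg(t,x_0)d$ has at most $n-1$ zeros in $[0,1]$, counted with multiplicity. Then for arbitrary bounds $a(t)\le g(t,x_0)\le b(t)$ the system
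\[
a(t)\le g(t,x)\le b(t),\qquad t\in[0,1],
\]
satisfies \eqref{eq:relative}, and hence UCRC, at $x_0$.
\end{proposition}

\begin{proof}
Write $\gamma_{x,d}(t):=D_xg(t,x)d$. By compactness of the unit sphere it is enough to consider sequences $x_k,y_k\to x_0$, $d_k\to d\ne0$, and to find $d_k'\to d$ such that $\gamma_{y_k,d_k'}=(1+o(1))\gamma_{x_k,d_k}$ uniformly on $[0,1]$.

Take a thin open rectangle $\Omega\supset[0,1]$ in $\mathbb C$, symmetric about the real axis, such that all these functions are holomorphic near $\cl\Omega$ and $\gamma_{x_0,d}$ has no zeros in $\cl\Omega\setminus[0,1]$. Let $\pi$ and $\pi_k$ be the real monic polynomials formed from the zeros in $\Omega$ of $\gamma_{x_0,d}$ and $\gamma_{x_k,d_k}$. By Hurwitz's theorem, for large $k$ they have the same degree $m\le n-1$, and $\pi_k\to\pi$.

Let $R_kv$ be the remainder of $\gamma_{y_k,v}$ modulo $\pi_k$, and $Rv$ the remainder of $\gamma_{x_0,v}$ modulo $\pi$. These are linear maps $\R^n\to\R^m$, and $R_k\to R$ by Hermite's integral formula. By assumption, Hermite interpolation by the functions $\gamma_{x_0,v}$ at any $n$ nodes in $[0,1]$ is uniquely solvable, so $R$ is onto. Since $Rd=0$, there are $d_k'\in\ker R_k$ with $d_k'\to d$. The quotient $\gamma_{y_k,d_k'}/\gamma_{x_k,d_k}$ is holomorphic in $\Omega$ and tends to $1$ uniformly on the boundary. The maximum principle completes the proof.
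\end{proof}

This applies, for instance, to sums $\sum_j\alpha_je^{\beta_jt}$ with nonzero $\alpha_j$ and distinct $\beta_j$, where $x=(\alpha,\beta)$. Condition \eqref{eq:relative} can be checked block by block, so it also holds for countably many copies of such a system on $\ell_2(\R^n)$, each with its own bounds.

\section{Estimates for finite families}\label{section:finite}

In this section we prove two estimates whose constants do not depend on the space, on the number of functions or on the constant $M$ of Fact \ref{fact:hoffman}. Here and in Section \ref{section:limit}, $V$ is an open convex subset of a Banach space $X$, and $0<\eps\le1/100$.

\begin{definition}
A family $f_1,\dots,f_n$ of $C^1$ functions is \emph{$\eps$-flat} on $V$ if $\delta(N_J(x),N_J(y))\le\eps$ for all $x,y\in V$ and all $J\subset\{1,\dots,n\}$.
\end{definition}

Flatness is preserved by passing to a subfamily and by adjoining the functions $-f_i$. By Fact \ref{fact:kato}, Theorem \ref{theorem:finite} and Fact \ref{fact:hoffman} apply to $\eps$-flat families. We first show that the kernels control the cones.

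\begin{proposition}\label{proposition:cones}
Let $f_1,\dots,f_n$ be $\eps$-flat on $V$. Then for all $x,y\in V$, all $J$ and all $\sigma$,
\[
\delta(\Gamma_J(x),\Gamma_J(y))\le2\eps,\qquad \delta(C_\sigma(x),C_\sigma(y))\le2\eps .
\]
\end{proposition}

\begin{proof}
The second inequality is the first one for the family $\pm f_i$. Put $c(x,y):=\max_J\delta(\Gamma_J(x),\Gamma_J(y))$. We claim that
\begin{equation}\label{eq:bootstrap}
c(x,y)\le\tfrac15\quad\Longrightarrow\quad c(x,y)\le2\eps.
\end{equation}
Write $c:=c(x,y)$. Let $d\in\Gamma_J(x)$, $\|d\|\le1$, and $a:=\dist(d,\Gamma_J(y))\le c$. In the finite-dimensional space $X/N_J(y)$ the class of $d$ has a nearest point in the image of $\Gamma_J(y)$. Let $K\subset J$ be the set of inequalities active at that point. Deleting the inactive inequalities does not change the value of a convex minimization problem, and the nearest point lies in the image of $N_K(y)\subset\Gamma_K(y)$. Hence
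\[
\dist(d,\Gamma_K(y))=\dist(d,N_K(y))=a .
\]
For any $p\in N_K(y)$ and $q\in N_K(x)$ we have $d-q\in\Gamma_K(x)$, and so
\[
a=\dist(d-p,\Gamma_K(y))\le c\|d-q\|+\|p-q\|\le c\|d-p\|+(1+c)\|p-q\|.
\]
By flatness, the infimum of $\|p-q\|$ over $q$ is at most $\eps\|p\|\le\eps(1+\|d-p\|)$. Taking next the infimum over $p$ we get
\[
a\le ca+\eps(1+c)(1+a)\le c^2+\eps(1+c)^2 .
\]
The supremum over $d$ and $J$ gives $c(1-c)\le\eps(1+c)^2$, which proves \eqref{eq:bootstrap}.

By Fact \ref{fact:hoffman}, $c(u,u')\le M\max_i\|Df_i(u)-Df_i(u')\|$ for $u,u'$ on the segment $[x,y]$. So there are points $x=y_0,y_1,\dots,y_m=y$ on it with $c(y_k,y_{k+1})\le1/10$. If $c(x,y_k)\le2\eps$, then by \eqref{eq:triangle}
\[
c(x,y_{k+1})\le2\eps+\tfrac1{10}(1+2\eps)\le\tfrac15,
\]
and \eqref{eq:bootstrap} gives $c(x,y_{k+1})\le2\eps$. Since $c(x,x)=0$, the assertion follows by induction.
\end{proof}

The next proposition is a mean value theorem for signs. It holds for all the functions simultaneously, on a ball of fixed size.

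\begin{proposition}\label{proposition:mean_value}
Let $f_1,\dots,f_n$ be $\eps$-flat on $V$ and let $z\in\bar B(x,r)\subset V$. Put $\sigma_i(z):=\sign(f_i(z)-f_i(x))$. Then
\begin{equation}\label{eq:mean_value}
\dist\big(z-x,C_{\sigma(z)}(x)\big)\le8\eps\|z-x\|.
\end{equation}
In particular, if $f_i(z)\le f_i(x)$ for $i\in J$, then $\dist(z-x,\Gamma_J(x))\le8\eps\|z-x\|$.
\end{proposition}

\begin{proof}
We may assume that $x=0$ and $f_i(0)=0$. We use induction on $n$. For $n=0$ the cone is $X$ and there is nothing to prove. Let $n\ge1$ and suppose that the set
\[
Z:=\{z\mid 0<\|z\|\le r,\ \dist(z,C_{\sigma(z)}(0))\ge8\eps\|z\|\}
\]
is nonempty. By Fact \ref{fact:hoffman},
\[
\dist(z,C_{\sigma(z)}(0))\le M\max_i|Df_i(0)z-f_i(z)|=o(\|z\|),
\]
so $Z$ is at a positive distance from $0$. If $z_k\to z$, then $C_{\sigma(z)}(0)\subset C_{\sigma(z_k)}(0)$ for large $k$. It follows that $Z$ is closed. By Fact \ref{fact:ekeland} there is $y\in Z$ with
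\begin{equation}\label{eq:ekeland}
\|u\|\ge\|y\|-\tfrac14\|u-y\|\qquad\text{for all } u\in Z.
\end{equation}

Call a vector $v$ \emph{radial} if $\|v-y\|\le\frac12\|y\|$. If $v$ is radial and $u(t)=y-tv+o(t)$, then for small $t>0$
\begin{equation}\label{eq:radial}
\|u(t)\|\le\|y\|-\tfrac12t\|y\|+o(t),\qquad \tfrac14\|u(t)-y\|\le\tfrac38t\|y\|+o(t).
\end{equation}
In particular $0<\|u(t)\|\le r$. We shall find such a curve with $u(t)\in Z$ for small $t>0$, which contradicts \eqref{eq:ekeland}. Write $\sigma:=\sigma(y)$.

\emph{Case 1: $C_\sigma(y)$ contains a radial vector $v$.} By Theorem \ref{theorem:finite} there is a curve $u(t)=y-tv+o(t)$ on which all $f_i$ with $\sigma_i=0$ vanish. Thus $\sigma(u(t))=\sigma$ for small $t$. By Proposition \ref{proposition:cones}, $\dist(v,C_\sigma(0))\le2\eps\|v\|\le3\eps\|y\|$. By sublinearity,
\[
\dist(u(t),C_\sigma(0))\ge8\eps\|y\|-3\eps t\|y\|-o(t).
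\]
On the other hand, $8\eps\|u(t)\|\le8\eps\|y\|-4\eps t\|y\|+o(t)$ by \eqref{eq:radial}. Hence $u(t)\in Z$ for small $t>0$.

\emph{Case 2: $C_\sigma(y)$ contains no radial vector.} Let $C'(\cdot)$ be the cone associated with $f_1,\dots,f_{n-1}$ and the signs $\sigma_1,\dots,\sigma_{n-1}$. By the induction hypothesis, $\dist(y,C'(0))\le8\eps\|y\|$. By Proposition \ref{proposition:cones} and \eqref{eq:triangle}, $C'(y)$ contains a radial vector $v$. Since $v\notin C_\sigma(y)$, the number $Df_n(y)v$ is nonzero and its sign is not $\sigma_n$. Replacing $f_n$ by $-f_n$ does not change $Z$, so we may assume that
\[
Df_n(y)v<0\le f_n(y).
\]
Put $\sigma^+:=(\sigma_1,\dots,\sigma_{n-1},1)$. The cone $C_{\sigma^+}(y)$ contains no radial vector $w$. Otherwise the segment $[v,w]$ would contain a radial vector in $C'(y)\cap\ker Df_n(y)\subset C_\sigma(y)$. Since $\frac13+2\eps\cdot\frac43<\frac12$, Proposition \ref{proposition:cones} and \eqref{eq:triangle} give
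\begin{equation}\label{eq:far}
\dist(y,C_{\sigma^+}(0))>\tfrac13\|y\|.
\end{equation}
By Theorem \ref{theorem:finite} there is a curve $u(t)=y-tv+o(t)$ on which all $f_i$ with $i<n$ and $\sigma_i=0$ vanish. For small $t>0$ we have $f_n(u(t))>f_n(y)\ge0$, so $\sigma(u(t))=\sigma^+$. As $8\eps<\frac13$, \eqref{eq:far} shows that $u(t)\in Z$ for small $t>0$.

Thus $Z$ is empty, and \eqref{eq:mean_value} holds. In the last assertion we have $C_{\sigma(z)}(x)\subset\Gamma_J(x)$.
\end{proof}

\section{From finite to infinite systems}\label{section:limit}

In this section we show that an infinite system has a solution near a given point as soon as its finite subsystems do. We use the following property.

\begin{definition}
A family of $C^1$ functions on an open subset of $X$ has \emph{property} (W) if $X$ is the dual of a Banach space $X_*$ and the derivative of each function at each point belongs to $X_*$.
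\end{definition}

In a reflexive space every family has property (W). The functions themselves need not be weak$^*$ continuous, and their sublevel sets need not be weak$^*$ closed. The case $d=0$ of the next lemma is a substitute for such closedness.

\begin{lemma}\label{lemma:nearest}
Let $f_1,\dots,f_n$ be $\eps$-flat on $V$, let $F:=\{u\in V\mid f_i(u)\le0,\ i=1,\dots,n\}$ and let $\bar B(z,3r)\subset V$. Let $d\in\Gamma_{\{1,\dots,n\}}(x)$ for some $x\in V$. Assume that $z-d\in F\cap\bar B(z,r)$, or that {\rm(W)} holds and $z-d$ lies in the weak$^*$ closure of this set. Then
\[
\dist(z,F)\le18\eps r.
\]
\end{lemma}

\begin{proof}
In both cases $F\cap\bar B(z,r)\ne\emptyset$ and $\|d\|\le r$. Let $0<\gamma<1$. By Fact \ref{fact:ekeland} there is $y\in F\cap\bar B(z,r)$ with
\begin{equation}\label{eq:nearest}
\|u-z\|\ge\|y-z\|-\gamma\|u-y\|\qquad\text{for all } u\in F\cap\bar B(z,3r).
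\end{equation}
Let $K:=\{i\mid f_i(y)=0\}$. Proposition \ref{proposition:mean_value}, applied on $\bar B(y,2r)$, shows that $F\cap\bar B(z,r)$ is contained in
\[
S:=\{w\mid \dist(w-y,\Gamma_K(y))\le16\eps r\}=\bigcap_{a>16\eps r}\big(\Gamma_K(y)+\bar B(y,a)\big).
\]
Under (W) the cone $\Gamma_K(y)$ is weak$^*$ closed and the balls are weak$^*$ compact, so $S$ is weak$^*$ closed. Thus $z-d\in S$ in both cases. By Proposition \ref{proposition:cones}, $\dist(d,\Gamma_K(y))\le2\eps r$. Hence there is $v\in\Gamma_K(y)$ with $\|z-y-v\|\le(18\eps+\gamma)r$, and so $\|v\|\le3r$.

By Theorem \ref{theorem:finite}, $F$ contains a curve $y+tv+o(t)$, $t\ge0$. Inserting it in \eqref{eq:nearest} and using convexity of the norm, we get
\[
\|y-z\|-\gamma t\|v\|\le(1-t)\|y-z\|+t\|y+v-z\|+o(t).
\]
Therefore $\dist(z,F)\le\|y-z\|\le(18\eps+4\gamma)r$. It remains to let $\gamma\downarrow0$.
\end{proof}

The iteration in the next proof is modelled on Michael's treatment of paraconvex sets \cite{Michael}.

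\begin{proposition}\label{proposition:compactness}
Let $(f_i)_{i\in I}$ be an arbitrary family with property {\rm(W)} whose finite subfamilies are $\eps$-flat on $V$, and let $\bar B(z,7r)\subset V$. If every finite subsystem of $f_i\le0$, $i\in I$, has a solution in $\bar B(z,r)$, then the whole system has a solution in $\bar B(z,2r)$.
\end{proposition}

\begin{proof}
For finite $J\subset I$ let $F_J:=\{u\in V\mid f_i(u)\le0,\ i\in J\}$. The weak$^*$ closures of the sets $F_J\cap\bar B(z,r)$ are weak$^*$ compact and have the finite intersection property. Let $z_1\in\bar B(z,r)$ be a common point. Since $\bar B(z,r)\subset\bar B(z_1,2r)$ and $\bar B(z_1,6r)\subset V$, Lemma \ref{lemma:nearest} with $d=0$ gives
\[
\dist(z_1,F_J)\le36\eps r<r/2\qquad\text{for all finite } J.
\]
So the assumptions hold with $(z_1,r/2)$ in place of $(z,r)$. Repeating the argument we obtain points $z_0=z,z_1,z_2,\dots$ with $\|z_{k+1}-z_k\|\le2^{-k}r$ and $\dist(z_k,F_J)\le2^{-k}r$ for all $J$. They converge in norm to a point of $\bar B(z,2r)$, which by continuity belongs to every $F_J$.
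\end{proof}

\section{Tangent and linearized cones}\label{section:main}

We now return to the system \eqref{set:F}. With $L$ given by \eqref{set:L}, the tangent and linearized cones at $x_0\in\F$ are
\begin{align*}
T_\F(x_0)&:=\{d\in E\mid \dist(x_0+td,\F)=o(t)\text{ as } t\downarrow0\},\\
\Gamma_\F(x_0)&:=\cl\{td\mid t\ge0,\ d\in L\}.
\end{align*}

\begin{remark}
If only finitely many constraints are inactive, $\Gamma_\F(x_0)$ is the usual cone defined by the active gradients. In general the definition is forced by affine systems, for which $\F=x_0+L$ near $x_0$. For example, the system $|x_1+tx_2|\le t^2$, $t\in[0,1]$, has $\F=\{0\}$, while its active constraints only give $d_1=0$. This system satisfies UCRC but has no Lipschitz error bound, since at $(0,s)$, $0<s\le1$, the largest violation is $s^2/4$.
\end{remark}

\begin{theorem}\label{theorem:main}
Let $\F$ be given by \eqref{set:F} with arbitrary index sets, and let $x_0\in\F$. Assume that $E$ is reflexive or, more generally, that $(h_i)$ has property {\rm(W)}.
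\begin{enumerate}
\item If $\mathrm{UCRC}(\eps,\rho)$ holds at $x_0$ with $\eps\le1/100$, then
\begin{alignat}{2}
\dist(x_0+d,\F)&\le72\eps\|d\| &\qquad&\text{for } d\in L\cap B(0,\rho/4),\label{eq:forward}\\
\dist(x-x_0,L)&\le18\eps\|x-x_0\| &&\text{for } x\in\F\cap B(x_0,\rho).\label{eq:backward}
\end{alignat}
\item If UCRC holds at $x_0$, then
\begin{equation}\label{eq:distance}
\dist(x,\F)=\dist(x-x_0,L)+o(\|x-x_0\|)\qquad\text{as } x\to x_0,
\end{equation}
and the Abadie condition $T_\F(x_0)=\Gamma_\F(x_0)$ holds. The Bouligand tangent cone is also equal to $\Gamma_\F(x_0)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Writing each equation as two inequalities changes neither $\F$, $L$ nor the assumptions. So let $I_0=\emptyset$ and $x_0=0$, and put $b_i:=-h_i(0)\ge0$.

We make all constraints active by means of slack variables. Let $X:=E\times\ell_\infty(I)$ with the maximum norm, which is the dual of $E_*\times\ell_1(I)$, and let $V:=B(0,\rho)\times\ell_\infty(I)$. For a fixed $r\in(0,\rho)$ define
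\[
f_i(x,s):=h_i(x)+b_i-b_is_i/r,\qquad (x,s)\in V,\ i\in I.
\]
Then $f_i(0,0)=0$ and the family $(f_i)$ has property (W).

Its finite subfamilies are $\eps$-flat on $V$. To see this, note that the kernels $N_J$ depend only on the first component of the point. Let $(d,s)\in N_J(x)$ have norm $r$. Then $\|d\|\le\rho$ and $|Dh_i(x)d|=b_i|s_i|/r\le b_i$ for $i\in J$. Given $y\in B(0,\rho)$, take $d'$ from Definition \ref{def:ucrc}. Put $s_i':=rDh_i(y)d'/b_i$ if $i\in J$ and $b_i>0$, and $s_i':=s_i$ otherwise. If $i\in J$ and $b_i=0$, then $Dh_i(y)d'=0$. Hence $(d',s')\in N_J(y)$ and $\|(d',s')-(d,s)\|\le\eps r$.

\emph{Proof of \eqref{eq:forward}.} Let $d\in L$ with $0<r:=\|d\|<\rho/4$. Put $\theta:=1-36\eps$ and $z:=\theta(d,r\mathbf 1)$, where $\mathbf 1\in\ell_\infty(I)$ has all coordinates equal to $1$. Then $\|z\|=\theta r$ and
\[
Df_i(0,0)z=\theta\,(Dh_i(0)d-b_i)\le0,\qquad i\in I.
\]
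We apply Lemma \ref{lemma:nearest} to a finite subsystem of $f_i\le0$, with radius $\theta r$ and with $z$ itself as the direction. It shows that the subsystem has a solution in $\bar B(z,18\eps r)$. Since $r+7\cdot18\eps r<\rho$, Proposition \ref{proposition:compactness} gives a solution $(x,s)\in\bar B(z,36\eps r)$ of the whole system. Then $s_i\le\theta r+36\eps r=r$, so
\[
h_i(x)\le b_i(s_i/r-1)\le0,\qquad i\in I.
\]
Thus $x\in\F$, and $\|x-d\|\le36\eps r+(1-\theta)r=72\eps r$.

\emph{Proof of \eqref{eq:backward}.} Let $x\in\F$ with $0<r:=\|x\|<\rho$. The point $(x,r\mathbf 1)$ has norm $r$, and $f_i(x,r\mathbf 1)=h_i(x)\le0$. Let $J\subset I$ be finite. By Proposition \ref{proposition:mean_value} there is $(d,s)$ within $9\eps r$ of this point such that
\[
Dh_i(0)d\le b_is_i/r\le(1+9\eps)b_i,\qquad i\in J.
\]
As $\|d\|\le(1+9\eps)r$, the vector $d/(1+9\eps)$ belongs to the set
\[
\{e\in\bar B(x,18\eps r)\mid Dh_i(0)e\le b_i,\ i\in J\}.
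\]
These sets are weak$^*$ compact and have the finite intersection property. A common point lies in $L$, which proves \eqref{eq:backward}.

\emph{Proof of (2).} Both $\F$ and $L$ contain $0$. So in computing $\dist(x,\F)$ and $\dist(x,L)$ only points of norm at most $2\|x\|$ matter. By (1), the two distances differ by at most $144\eps\|x\|$ when $\|x\|<\rho/8$. This gives \eqref{eq:distance}. Since $L$ is convex and contains $0$, the sets $L/t$ increase as $t\downarrow0$. Hence, for every $d\in E$,
\[
\lim_{t\downarrow0}\frac{\dist(td,\F)}{t}=\lim_{t\downarrow0}\dist(d,L/t)=\dist(d,\Gamma_\F(0)).
\]
This identifies both $T_\F(0)$ and the Bouligand cone, which is defined by the vanishing of the lower limit of the same quotient.
\end{proof}

\begin{remark}\label{remark:finite}
For a finite system the proof needs neither Proposition \ref{proposition:compactness} nor weak$^*$ compactness, so the theorem then holds in every Banach space. Even in this case (1) says more than Theorem \ref{theorem:finite}, since the constants and the radii do not depend on the number of constraints or on their conditioning.
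\end{remark}

In the relaxed condition of \cite{MS} the equations are treated as a single block. This can be done here for any block to which the rank theorem applies. For the corresponding reduction in finite dimensions see \cite{Lu}.

\begin{corollary}\label{corollary:relaxed}
Let $E$ be reflexive, $Y$ a Banach space and $H:U\to Y$ a $C^1$ mapping with $H(x_0)=0$. Assume that $DH(x_0)$ has closed complemented range, that $E=E_1\oplus E_2$ with $E_1$ closed and $E_2=\ker DH(x_0)$, and that $DH(x)$ maps $E_1$ isomorphically onto $DH(x)E$ for $x$ near $x_0$. Suppose that UCRC holds at $x_0\in\F$ in the following relative form: in Definition \ref{def:ucrc} one takes only $x,y\in H^{-1}(0)$ and $d\in\ker DH(x)$, and requires $d'\in\ker DH(y)$. Then
\[
T_{\F\cap H^{-1}(0)}(x_0)=\cl\{td\mid t\ge0,\ d\in L,\ DH(x_0)d=0\}.
\]
\end{corollary}

\begin{proof}
By the rank theorem \cite[Theorem 2.5.15]{AMR}, there is a $C^1$ homeomorphism $\psi$ of a neighbourhood of $0$ in $E_2$ onto a neighbourhood of $x_0$ in $H^{-1}(0)$ such that $\psi(0)=x_0$, $D\psi(0)$ is the inclusion, and $D\psi(w)E_2=\ker DH(\psi(w))$.

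Let $\eps<1$ and let $w,w'$ be so small that $D\psi(w)$ and $D\psi(w')$ are within $\eps$ of the inclusion. If $d=D\psi(w)e$, $d'=D\psi(w')e'$ and $\|d'-d\|\le\eps\|d\|$, then
\[
(1-\eps)\|e'-e\|\le\|d'-d\|+2\eps\|e\|\le4\eps\|e\|.
\]
Hence the functions $h_i\circ\psi$ satisfy UCRC at $0$ in the reflexive space $E_2$. Their linearized set is $L\cap E_2$. Since $\psi(w)=x_0+w+o(\|w\|)$, the mapping $\psi$ preserves tangent cones, and Theorem \ref{theorem:main} applies.
\end{proof}

For a finite system satisfying RCRCQ, take $H=(h_i)_{i\in I_0}$. The relative form of UCRC then holds by the proof of Proposition \ref{proposition:finite_case}. In view of Remark \ref{remark:finite}, the Abadie condition of \cite{MS,BLR1} is the finite case of Corollary \ref{corollary:relaxed}.

\section{Abadie condition without reflexivity or UCRC}\label{section:sharp}

In this section we examine the assumptions of Theorem \ref{theorem:main}, starting with the space.

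\begin{theorem}\label{theorem:reflexive}
A Banach space $E$ is reflexive if and only if UCRC implies the Abadie condition for every system \eqref{set:F} on $E$.
\end{theorem}

\begin{proof}
One implication is Theorem \ref{theorem:main}. Let $E$ be nonreflexive. Both conditions are invariant under isomorphisms, so we may assume that $E=\R\times E_1$ with $E_1$ nonreflexive. Take $\xi\in E_1^{**}\setminus E_1$ of norm $1$ and consider the equations
\[
h_a(t,u):=a(u)-t^2\xi(a)=0,\qquad a\in E_1^*.
\]
They say that $u=t^2\xi$. So $\F=\{0\}$, while $\Gamma_\F(0)=\R\times\{0\}$.

Let $J\subset E_1^*$ be finite. Its span is the dual of the finite-dimensional space $E_1/\bigcap_{a\in J}\ker a$. Hence there is $u_J\in E_1$ with $\|u_J\|\le2$ and $a(u_J)=\xi(a)$ for $a\in J$. If $(\tau,v)$ is annihilated by $Dh_a(t,u)$, $a\in J$, then $(\tau,v+2(t'-t)\tau u_J)$ is annihilated by $Dh_a(t',u')$, $a\in J$. Thus UCRC holds at $0$.
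\end{proof}

The next example shows that Janin's condition, taken literally, is not sufficient for infinite systems.

\begin{example}\label{example:plane}
Let $p:\R\to[0,1]$ be smooth and nondecreasing, with $p=0$ on $(-\infty,0]$ and $p=1$ on $[1,\infty)$. On $\R^2$ consider the inequalities
\[
h_k(t,u):=\int_0^t\Big(p(ks)-\frac1k\Big)\,ds-u\le0,\qquad k=1,2,\dots
\]
All of them are active at $0$. The gradients $(p(kt)-1/k,-1)$ are pairwise independent at every point, because the first coordinate is strictly increasing in $k$. So every subfamily has constant rank on the whole plane. Nevertheless
\[
T_\F(0)=\F=\{u\ge|t|\},\qquad \Gamma_\F(0)=\{u\ge\max(0,-t)\}.
\]
After multiplying $h_k$ by $2^{-k}$, the system is given by a $C^1$ mapping into $\ell_2$ whose derivatives have closed range.
\end{example}

Finally, an infinite family of equations cannot in general be treated as a single block. Continuity of its common kernel is not enough, even in a Hilbert space. The construction adapts Yorke's differential equation without solutions \cite{Yorke}.

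\begin{example}\label{example:yorke}
We construct smooth equations on $\R\times\ell_2$ whose gradients have as common kernel a line depending continuously on the point, and for which the Abadie condition fails.

Let $p$ be as in Example \ref{example:plane}, and let $q\ge0$ be smooth, nonzero and supported in $[1,2]$. Let $\chi,\beta:[0,\infty)\to[0,1]$ be smooth, with $\chi=1$ on $[0,1]$, $\chi=0$ on $[2,\infty)$, $\beta=1$ on $[0,\frac14]$ and $\beta=0$ on $[\frac12,\infty)$. The formula
\[
g_n(\tau,z):=2\chi(\|z\|)\,p(\tau+n)\,z_n+\beta(\|z\|)\,q(\tau+n),\qquad n\ge1,
\]
defines a smooth, bounded, Lipschitz mapping $g:\R\times\ell_2\to\ell_2$.

We claim that $z'=g(\tau,z)-z$ has no bounded solution on a half-line $(-\infty,\tau_0]$. For such a solution, $z_n'=-z_n$ when $\tau\le-n$, so $z_n=0$ there. Regarding the $n$-th equation as linear in $z_n$, we see that $z_n=0$ for $\tau\le1-n$ and $z_n\ge0$ afterwards. Thus $p(\tau+n)z_n=z_n$, and $(\|z\|^2)'\ge2\|z\|^2$ whenever $\|z\|\le1$.

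If $\|z\|<\frac12$ at some time, it follows that $z\to0$ as $\tau\to-\infty$. Then $z_n'\ge q(\tau+n)$ on $[1-n,2-n]$ for large $n$, so $z_n(2-n)\ge\int q>0$, a contradiction. Hence $\|z\|\ge\frac12$ throughout. But then the linear equations for the $z_n$ are homogeneous, and $z=0$. This proves the claim.

Put $\Phi(t,u):=2t\,g(2\log t,u/t^2)$ for $t>0$ and $\Phi(t,u):=0$ for $t\le0$. This field is continuous and vanishes where $\|u\|\ge2t^2$. The substitution $u=t^2z$, $\tau=2\log t$ turns $\dot u=\Phi(t,u)$ into $z'=g-z$. For $t>0$ let $h(t,u)\in\ell_2$ be the limit at time $0$ of the trajectory through $(t,u)$. For $t\le0$ let $h(t,u):=u$.

By the claim, every trajectory satisfies $\|u(s)\|>2s^2$ at some small time $s>0$, and it is constant before that time. So for $t>0$ we have $h(t,u)\ne0$, and near $(t,u)$ the mapping $h$ is the smooth flow to a fixed positive time. Also $h_n(t,u)=u_n$ for $t<e^{-n/2}$. Therefore each coordinate $h_n$ is smooth on $\R\times\ell_2$, and
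\[
\bigcap_{n}\ker Dh_n(t,u)=\R\,(1,\Phi(t,u))\qquad\text{for all }(t,u).
\]
For the equations $h_n=0$ we get $\F=(-\infty,0]\times\{0\}$, whereas $\Gamma_\F(0)=\R\times\{0\}$.
\end{example}

\section{Uniform constant rank condition and Lagrange multipliers}\label{section:multipliers}

We end with the consequences of Theorem \ref{theorem:main} for the problem
\begin{equation}\tag{P}\label{problem:P}
\text{minimize } h_0(x)\quad\text{subject to } x\in\F .
\end{equation}
Lagrange multipliers need not exist even for linear problems with infinitely many constraints. Under UCRC this is the only obstruction.

\begin{proposition}\label{proposition:multipliers}
Let $x_0$ be a local minimum of \eqref{problem:P} at which $h_0$ is Fr\'echet differentiable and UCRC holds. Assume that $E$ is reflexive, or that {\rm(W)} holds and $Dh_0(x_0)\in E_*$.
\begin{enumerate}
\item The vector $d=0$ minimizes $Dh_0(x_0)d$ over $L$.
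\item There are finitely supported families $\lambda^k=(\lambda_i^k)_{i\in I_0\cup I}$, with $\lambda^k_i\ge0$ for $i\in I$, such that
\[
\Big\|Dh_0(x_0)+\sum_i\lambda_i^kDh_i(x_0)\Big\|\to0,\qquad \sum_i\lambda_i^kh_i(x_0)\to0 .
\]
\item Let $K\subset E_*\times\R$ be the convex cone generated by $(0,-1)$, by $(Dh_i(x_0),h_i(x_0))$, $i\in I$, and by $(\pm Dh_i(x_0),0)$, $i\in I_0$. If $K$ is closed, then both expressions in {\rm(2)} vanish for a single finitely supported multiplier $\lambda$.
\end{enumerate}
\end{proposition}

\begin{proof}
The functional $Dh_0(x_0)$ is nonnegative on $T_\F(x_0)$, which contains $L$ by Theorem \ref{theorem:main}. This is (1).

The rest is the usual argument for the Farkas lemma for infinite linear systems (cf.\ \cite{GL}). Suppose that $(-Dh_0(x_0),0)\notin\cl K$. By separation there is $(d,\tau)\in E\times\R$ which is nonpositive on $K$ and satisfies $Dh_0(x_0)d<0$. Then $\tau\ge0$ and $d/(1+\tau)\in L$, contrary to (1). Hence $(-Dh_0(x_0),0)$ is the limit of a sequence
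\[
\Big(\sum_i\lambda_i^kDh_i(x_0),\ \sum_i\lambda_i^kh_i(x_0)-\mu_k\Big)\in K,\qquad \mu_k\ge0.
\]
Both terms of the second component are nonpositive, so each tends to $0$. This gives (2). If $K$ is closed, the sequence can be taken constant, which gives (3).
\end{proof}

\end{document}
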